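# Fast Local Causal Discovery Requires Long-Range Faithfulness

Claude

*Autonomous unpublished manuscript*

## Abstract

The possible values of an average treatment effect (ATE) can be found by orienting only the edges at the treatment. Sequential methods do so under faithfulness conditions on variables at most two edges apart. Eager collider checks can be exponentially faster, but they trust tests between distant variables. In this paper, we show that no algorithm has both advantages. We study a class of $n$-node graphs on which eager collider checks identify the ATE with $O(n^2)$ independence tests under faithfulness. If faithfulness holds only along active walks of length at most $r\ge2$, the ATE is still identified, but every randomized algorithm needs $\Omega(2^{n/4-r}/\sqrt n)$ tests. For $r=2$, the problem is NP-hard under randomized reductions even given the exact Gaussian covariance matrix. This yields faithful models whose ATE can be estimated from polynomially many samples, but not in polynomial time unless NP = RP. Moreover, we show that the set of ATE values is not identified if we know only that one of the two methods' assumptions holds.

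## 1 Introduction

Under faithfulness, the independences in observational data determine a causal graph up to its Markov equivalence class (MEC). The effect of a treatment $X$ on an outcome $Y$ is then known to lie in a set $\Theta^*$, with one value for each graph in the class. This set can be computed from the orientations near $X$ (Maathuis et al., 2009), so local discovery algorithms try to learn little else.

Gupta, Childers and Lipton (2023) compare two ways of obtaining these orientations. Sequential Discovery (SD) works outward from $X$ until it reaches an unshielded collider and then propagates orientations back. Their own algorithm, LDECC, uses an *eager collider check* (ECC): if two independent variables become dependent given $X$, then neither descends from $X$. An ECC skips everything between the collider and $X$, which can save exponentially many conditional independence (CI) tests.

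The two algorithms also need different faithfulness assumptions. Gupta et al. combine them in one way to reduce the number of tests, and in other ways to weaken the assumptions. They leave further weakening for future work.

In this work, we determine limits on such combinations. The main question is whether any algorithm has the speed of LDECC under the assumptions of SD. We study it in the setting most favorable to ECCs: $X$ has two neighbors, both of degree two, and descends from a collider whose parents are marginally independent. Under faithfulness, $O(n^2)$ tests identify the ATE (Prop. 3).

We first show that exponentially many tests are needed on these graphs under SD's assumptions (Sec. 4.1). This remains true when faithfulness holds for every statement with an active walk of up to $(1/4-\epsilon)n$ edges. Both this range and the exponent of the bound are optimal up to constant factors.

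We also show that the difficulty extends beyond constraint-based methods (Sec. 4.2). Under SD's assumptions, distinguishing an ATE of $0$ from an ATE of $1/2$ is NP-hard under randomized reductions, even given the covariance matrix. The hardness carries over to estimation from samples of faithful models. Finally, we show that $\Theta^*$ is not identified under the disjunction of the two algorithms' assumptions (Sec. 4.3).

## 2 Related Work

Sequential local discovery goes back to Yin et al. (2008) and Wang et al. (2014). The reasoning behind ECCs is related to that of Claassen and Heskes (2011). Schubert et al. (2026) give graphs on which LDECC, as published, misses orientations or misidentifies neighbors. For this reason, we prove the polynomial upper bound that we need directly.

Several works ask how much faithfulness is needed for identification. Ramsey et al. (2006) observe that adjacency and orientation faithfulness suffice for the PC algorithm. Zhang and Spirtes (2008) study which violations are detectable, and Uhler et al. (2013) study quantitative versions of these conditions. Sondhi and Shojaie (2019) exploit the weakness of long paths in an algorithm. Jahn et al. (2026) give algorithms whose cost grows as their faithfulness condition weakens. By contrast, we prove that two assumptions identifying the same quantity have exponentially different optimal costs.

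Other works prove lower bounds. Zhang et al. (2024) and Franquesa Monés et al. (2026) show that verifying an MEC takes a number of tests exponential in the size of its largest undirected clique. We borrow their idea of hiding a separating set in a dense subgraph. Their instances are faithful, so they cannot give exponential bounds on our class, where all faithful instances are easy.

Harviainen et al. (2026) consider oracles that make errors, whereas our oracle is exact. Chickering et al. (2004) prove that large-sample structure learning is NP-hard, using distributions generated with hidden variables. Our models are causally sufficient, and PC recovers their MEC.

## 3 Preliminaries

A *model* $(\mathcal G,\Sigma)$ consists of a DAG on $n$ nodes and a positive definite correlation matrix such that $\mathcal N(0,\Sigma)$ is Markov to $\mathcal G$. It determines a linear structural equation model. We write $\Theta^*$ for the set of ATEs of $X$ on $Y$ over the MEC of $\mathcal G$. An unshielded collider (UC) is a triple $A_1\to C\leftarrow A_2$ with $A_1,A_2$ nonadjacent.

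The partial covariance is
$$\sigma_{xy|S}=\Sigma_{xy}-\Sigma_{xS}\Sigma_{SS}^{-1}\Sigma_{Sy}.$$
We allow $x=y$, and the value is zero if $x$ or $y$ lies in $S$. A CI test reports whether $\sigma_{xy|S}=0$. The *pattern given $S$* is the set of pairs for which it vanishes. A model has *margin* $\lambda$ if every nonzero partial covariance has absolute value at least $\lambda$. Its nonzero partial correlations then obey the same bound.

A walk, which may repeat nodes, is *active* given $S$ if its colliders lie in $S$ and its non-colliders and endpoints do not. Two nodes are d-connected exactly when an active walk joins them (Shachter, 1998). The causal faithfulness assumption (CFA) says that d-connected nodes are dependent. It holds for generic edge weights (Spirtes et al., 2000).

**Definition 1 ($r$-faithfulness).** A model is *$r$-faithful* if $\sigma_{xy|S}\neq0$ whenever $x$ and $y$ are joined by a walk of at most $r$ edges that is active given $S$.

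Thus $2$-faithfulness is exactly adjacency and orientation faithfulness throughout the graph. It implies the conditions that Gupta et al. (2023, Sec. 4.2) give for SD. A shortest active walk enters each node at most once with an arrowhead and once with a tail, so $2n$-faithfulness is the CFA.

PC finds the correct MEC whenever its tests report independence at every d-separation and dependence at every statement covered by $2$-faithfulness (Ramsey et al., 2006). Indeed, it then deletes no true edge, finds a separator for every nonadjacent pair, and classifies every unshielded triple correctly.

**Definition 2 (Eager graph).** A DAG is *eager* if it contains a directed path $C\to\cdots\to X^-\to X\to X^+\to X^{++}$ such that (i) $X^-,X,X^+$ have exactly two neighbors each; (ii) $Y\in\{X^-,X^+\}$; and (iii) $C$ is the middle node of a UC whose endpoints are d-separated by $\emptyset$.

**Proposition 3 (Upper bounds).** *On an eager graph, $\Theta^*=\{0\}$ if $Y=X^-$, and $\Theta^*=\{\Sigma_{XY}\}$ if $Y=X^+$. The two cases can be distinguished with $O(n^2)$ tests under the CFA, and with $O(n^22^n)$ tests under $2$-faithfulness.*

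*Proof.* Under the CFA, testing $X$ against each node given all the others finds the Markov blanket $\{X^-,X^+\}$. Search the remaining nodes for a pair with $x\perp y$ and $x\not\perp y\mid X$. The endpoints of the UC form such a pair.

For any such pair, collider-free walks join $X$ to both nodes. If $x$ descended from $X$, it would share an ancestor with $y$, so it does not. Hence $x\perp X\mid X^-$. The walk from $x$ to $X$ consists of ancestors of $x$ or $X$, so it avoids $X^+$. Thus neither $\emptyset$ nor $\{X^+\}$ separates $x$ from $X$, and one more test identifies $X^-$.

In every DAG of the MEC, the same argument shows that $x$ is a non-descendant of $X$. The parents of $X$ therefore separate the two and must include $X^-$. Since $X$ is a non-collider between its neighbors, $X^+$ is a child. This gives $\Theta^*$. The last bound is attained by PC. ∎

## 4 Limits of Eager Collider Checks

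In this section, we construct eager graphs on which the orientation at $X$ is hard to find. Longer proofs are in Appendix A. We first introduce the building block.

**Definition 4 (Gadget).** A *gadget* is a model with two marked nodes $A$ and $B$, where $A$ is a source. It is *open* if $B$ descends from $A$, and *closed* if $B$ is also a source.

A *bridge* joins two gadgets, two UCs and a three-node chain:

```
A1                                                     A1'
  ↘                                                   ↙
   C → A [first] B — W — X — Y — B' [second] A' ← C'
  ↗                                                   ↖
A2                                                     A2'
```

At least one gadget must be closed. The path from $B$ to $B'$ is directed towards a closed gadget.

**Proposition 5 (Bridge).** *Two gadgets with margin $\lambda\le1/4$, at least one of them closed, can be joined into a bridge with $\Sigma_{XY}=1/2$ such that:*

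1. *Its matrix is computable in polynomial time from $\lambda$ and the two gadget matrices, without knowing their DAGs. It has margin $\lambda^{O(1)}$.*
2. *Its pattern given $S$ is a fixed function of the gadgets' patterns given $\emptyset$ and given their own parts of $S$.*
3. *It is $r$-faithful if both gadgets are.*

If exactly one gadget is open, the bridge is eager. By Prop. 3,
$$\Theta^*=\{1/2\}\ \text{ if the first gadget is open},\qquad \Theta^*=\{0\}\ \text{ if the second is open}.\tag{1}$$
Meek's first rule propagates the UC's orientation along a shortest directed path to $X^+$. So these graphs are covered by the polynomial bound for LDECC in Gupta et al. (2023, Sec. 4.1), with their separator parameter equal to $0$ and their degree parameter equal to $2$.

Under the CFA, the single test $A\perp B$ tells an open gadget from a closed one. We will cancel this dependence and make all remaining evidence hard to find.

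### 4.1 Lower bound on the number of tests

Fix $r\ge2$ and $h\ge1$. Take disjoint sets $\mathbf U,\mathbf K,\mathbf F,\mathbf T$ of $h$ nodes each, and let $\mathbf F^+=\mathbf F\cup\{B\}$ and $\mathbf Z=\mathbf U\cup\mathbf F^+$. Order the nodes as
$$A,\ \ \mathbf U,\ \ P_1,\dots,P_r,\ \ \mathbf K,\ \ Q_1,\dots,Q_r,\ \ \mathbf F^+,\ \ \mathbf T .$$
For $x$ before $y$, the DAG $\mathcal G_{r,h}$ contains $x\to y$ exactly when at least one of the following holds:

- $x\in\mathbf U\cup\mathbf K\cup\mathbf F^+$;
- $y\in\mathbf T\cup\{Q_1\}$;
- the edge belongs to $A\to P_1\to\cdots\to P_r\to\mathbf K$ or to $Q_1\to\cdots\to Q_r\to\mathbf F^+$, where an arrow to a set points to all its members.

Call a statement *masked* if it is $A\perp z\mid S$ with $\{z\}\cup S\subseteq\mathbf Z$. Call $S$ a *key* if
$$S\cap(\mathbf U\cup\mathbf F)=\mathbf U\qquad\text{or}\qquad S\cap(\mathbf K\cup\mathbf T)=\mathbf K .$$

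**Proposition 6 (Long-range gadget).** *There is an $r$-faithful open gadget on $\mathcal G_{r,h}$ whose independences are exactly its d-separations and the masked statements. Every unmasked d-separation conditions on a key.*

*Proof sketch.* We choose the weights into $\mathbf F^+$ so that $A$ has zero total effect on these nodes. They then resemble the true non-descendants $\mathbf U$. Separating two nodes along the first long path requires conditioning on the confounders $\mathbf U$ while avoiding $\mathbf F$, which descends from the collider $Q_1$. Along the second path, $\mathbf K$ and $\mathbf T$ play these roles. Appendix A.2 gives the full proof.

**Theorem 7 (Test lower bound).** *Let $r\ge2$, $h\ge1$ and $n\ge8h+4r+13$. Suppose that a randomized algorithm makes at most $q$ CI tests and decides whether $\Theta^*=\{0\}$, with probability at least $2/3$, on every $r$-faithful model on an eager graph with $n$ nodes. Then*
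$$q\ \ge\ \frac16\binom{2h}{h}.$$

*Proof.* Fix the labels of $A$, $B$, the $P_i$ and the $Q_i$, together with two pools of $2h$ labels. For the open gadget, split the first pool uniformly at random into $\mathbf U,\mathbf F$ and the second into $\mathbf K,\mathbf T$. The set $\mathbf Z$ does not depend on these splits.

For the closed gadget, order the same labels as $A$, $B$, the rest of $\mathbf Z$, and then all others. Include every edge except those between $A$ and $\mathbf Z$, and choose faithful weights. Every node outside $\mathbf Z\cup\{A\}$ is a child of all of $\mathbf Z\cup\{A\}$. So the independences are exactly the masked statements. By Prop. 6, the two gadgets have the same pattern given any set that is not a key, including $\emptyset$.

Build a bridge with the open gadget on a uniformly random side and the closed one on the other. It has $8h+4r+13$ nodes, and we pad it with isolated nodes. It is eager and $r$-faithful. Let the *reference bridge* have two closed gadgets. By Prop. 5, the two bridges answer a test identically unless its conditioning set is a key of the open gadget.

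Fix the algorithm's random bits and run it for at most $q$ tests on the reference bridge. This fixes at most $q$ conditioning sets. For either side, each set is a key with probability at most $2/\binom{2h}{h}$. If none is a key, the actual run equals the reference run. By (1), that run fails for at least one of the two sides. The success probability is therefore at most $1/2+q/\binom{2h}{h}$. Averaging over the random bits proves the claim. ∎

Taking $h$ as large as possible gives $q=\Omega(2^{n/4-r}/\sqrt n)$. Together with Prop. 3, the optimal number of tests is $2^{\Theta(n)}$ throughout $2\le r\le(1/4-\epsilon)n$, and is $O(n^2)$ at $r=2n$. Thus range $2$ suffices for identification, while the range needed for polynomial cost is $\Theta(n)$. The proof counts only conditioning sets, so it also covers tests between sets of variables.

**Remark 8 (Testing faithfulness).** Gupta et al. give tests that detect some faithfulness violations. The violations above are detectable in principle. If such a bridge were faithful to any DAG, PC would return that DAG's MEC as well as the true one. The two would coincide, although the true graph does not entail $A\perp B$ in the open gadget.

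The reference bridge, on the other hand, is faithful by Prop. 5. A procedure that accepts it and rejects the others, each with probability $2/3$, must find a key with probability at least $1/3$. So detecting all these violations also takes $\binom{2h}{h}/6$ tests.

### 4.2 Lower bound on the running time

An algorithm that sees $\Sigma$ itself could learn more than CI tests reveal. We next give a gadget in which finding a key is computationally hard.

Let $\Gamma$ be a graph on $\{1,\dots,m\}$ with at most one independent set of size $k$, where $1\le k\le m$. Add an isolated vertex $0$, and let $N$ be the resulting adjacency matrix. Set
$$h=k+1,\qquad \tau=h(m+1)^2,\qquad \kappa=\tau^2/h,$$
$$w=(\tau-k,1,\dots,1)^\top,\qquad M=\kappa I-ww^\top,\qquad c=\kappa\mathbf 1-\tau w .$$
The gadget has nodes $A$, $B$, $L=(L_0,\dots,L_m)$ and $R=(R_0,\dots,R_m)$. For small $t>0$, let $\eta=t^5$ and $\Lambda=I+t(\mathbf 1\mathbf 1^\top-I)+t^2N$. Define a matrix with unit diagonal by
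$$\begin{gathered}\Sigma_{LL}=\Sigma_{RR}=\Lambda,\qquad \Sigma_{LR}=\eta M,\qquad \Sigma_{AB}=0,\\ \Sigma_{LA}=\Sigma_{RB}=\eta(1+kt)\mathbf 1,\qquad \Sigma_{RA}=\Sigma_{LB}=\eta^2c.\end{gathered}\tag{2}$$

The DAG depends on whether the independent set exists. If it does, let $a^*$ be its union with $\{0\}$. Order the nodes as $A,L_{a^*},R_{a^*},B$ and then the rest. Include all edges except those from $A$ to $R_{a^*}\cup\{B\}$ and from $L_{a^*}$ to $B$. This gadget is open.

Otherwise, put $A$ and $B$ first and include every edge except the one between them. This gadget is closed.

**Proposition 9 (Independent set gadget).** *For an explicit rational $t=(m+1)^{-O(1)}$, the matrix (2) and this DAG form a $2$-faithful model with margin $(m+1)^{-O(1)}$. Its independences are exactly its d-separations and $A\perp B\mid\emptyset$.*

*Proof sketch.* We expand each partial covariance in powers of $t$. The leading coefficient forces any nonempty separator to contain, in $L$ or in $R$, the copy of vertex $0$ and of exactly $k$ other vertices. Later coefficients vanish only if these vertices span no edge. Appendix A.3 gives the full proof.

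**Theorem 10 (Hardness).** *There is a constant $c_0$ with the following property. Consider $2$-faithful models on eager graphs, with rational $\Sigma$ and margin $n^{-c_0}$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm given $\Sigma$ distinguishes $\Theta^*=\{0\}$ from $\Theta^*=\{1/2\}$ with probability $2/3$ on all such models.*

*Proof.* For a 3-CNF formula with $k$ clauses, form the graph of Feige et al. (1996). It has a vertex for each clause and each satisfying assignment of that clause's variables. Edges join inconsistent assignments. Independent sets of size $k$ correspond bijectively to satisfying assignments of the formula.

Let $\varphi$ have exactly one satisfying assignment, and let $v$ be one of its variables. Build the first gadget from $\varphi\wedge v$ and the second from $\varphi\wedge\neg v$. Exactly one is open. By Props. 5 and 9, we can compute the bridge's matrix in polynomial time. The bridge is $2$-faithful, with margin $n^{-c_0}$ for an absolute constant $c_0$. By (1), $\Theta^*=\{1/2\}$ exactly when $v$ is true.

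With repetition and majority votes, the supposed algorithm thus finds the satisfying assignment, which we can verify. Valiant and Vazirani (1986) give a randomized polynomial-time map that preserves unsatisfiability and makes a satisfiable formula uniquely satisfiable with inverse-polynomial probability. The standard gate-by-gate conversion to 3-CNF preserves the number of solutions. Hence SAT is in RP. ∎

So far, the hard models have used exact cancellations. With finite samples, these are unnecessary. The class below satisfies both the CFA and restricted strong faithfulness (cf. Uhler et al., 2013).

**Corollary 11 (Finite samples).** *Let $\lambda=n^{-c_0}/2$. Consider the models on eager graphs that satisfy the CFA and in which every partial correlation covered by $2$-faithfulness has absolute value at least $\lambda$. On this class:*

1. *With a CI oracle, $O(n^2)$ tests orient both edges at $X$.*
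2. *With $O(n/\lambda^2)$ samples, the ATE can be estimated to within $1/5$ with probability $2/3$.*
3. *Unless $\mathrm{NP}=\mathrm{RP}$, no algorithm achieves this from samples in time polynomial in $n$.*

*Proof.* Part 1 is Prop. 3.

For Part 2, let $\epsilon=\lambda/10$. With $O(n/\epsilon^2)$ samples, $(1-\epsilon)\Sigma\preceq\widehat\Sigma\preceq(1+\epsilon)\Sigma$ holds with probability at least $2/3$ (Vershynin, 2018, Thm. 4.6.1). Schur complements inherit these inequalities. So every sample partial correlation has error at most $2\epsilon/(1-\epsilon)<\lambda/2$. PC with threshold $\lambda/2$ then finds the MEC, and we output $0$ or $\widehat\Sigma_{XY}$ accordingly.

For Part 3, each bridge in Theorem 10 is a limit of faithful models on the same DAG, and these eventually belong to the class. Their ATEs converge, and the laws of any fixed number of samples converge in total variation. The estimator is therefore within $1/4$ of the bridge's ATE, strictly, with probability at least $2/3$.

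The estimator reads only polynomially many bits of data. From $\Sigma$, we can simulate these bits in polynomial time up to total variation error $1/100$. Repetition now contradicts Theorem 10. ∎

On this class, the speed-up that ECCs obtain with an oracle cannot be obtained from data. This applies to score-based methods as well.

### 4.3 Combining the faithfulness requirements

When either SD's or LDECC's assumptions hold, Gupta et al. propose reporting the union of the two outputs as a conservative ATE set. We show that it cannot be replaced by an exact answer.

Their conditions for LDECC use the set $H$ of triples $(x,y,S)$ with $x\perp y\mid S$ and $x\not\perp y\mid S\cup\{X\}$, where at most one of $x,y$ is adjacent to $X$. The set $H^*$ is defined likewise by d-separation. The first condition requires adjacency and orientation faithfulness at $X$ and at each node of its Markov blanket. The others constrain the members of $H$ and $H^*$, and are vacuous when both sets are empty.

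**Proposition 12 (Non-identifiability).** *There are two models with the same distribution such that the first satisfies the conditions for SD and has $\Theta^*=\{1/2\}$, while the second satisfies the conditions for LDECC and has $\Theta^*=\{0,1/2\}$.*

*Proof sketch.* Take half of a bridge, with an open gadget from Prop. 9. Since $A\perp B$, the distribution is also Markov to the graph with that gadget closed. No ECC succeeds in the distribution, and the second graph entails none. Appendix A.4 gives the full proof.

## 5 Conclusion

Faithfulness between distant variables is not needed to identify an ATE, but it is needed to identify one quickly. On graphs where ECCs take quadratically many tests, polynomial cost requires faithfulness at linear range. Our hard graphs are dense, as they must be, since PC is polynomial at bounded degree. We leave open the complexity for ranges between $n/4$ and $2n$, and whether Theorem 10 extends to $r>2$. The exponent $c_0$ in our proof is large, and we have not tried to reduce it.

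## Appendix A. Omitted proofs for Section 4

### A.1 The bridge (Proposition 5)

Take two models on disjoint node sets, a node $v$ of the first, and a source $v'$ of the second. To *link* them, add the edge $v\to v'$ and set $v'=\rho v+\sqrt{1-\rho^2}\,\varepsilon$, with independent standard Gaussian noise $\varepsilon$. Both marginal distributions are unchanged, and the cross covariances are
$$\Sigma_{xy}=\rho\,\Sigma^1_{xv}\Sigma^2_{v'y}.$$
This formula does not depend on the DAGs or on the direction of the new edge.

**Lemma 13 (Linking).** *If both parts have margin $\lambda$ and $\rho=\lambda/2$, the linked model has margin $\lambda^6/4$. Its pattern given $S$ is determined by the parts' patterns given $\emptyset$ and given their own subsets $S_1,S_2$ of $S$. It is $r$-faithful if both parts are.*

*Proof.* Let $p=1-\sigma^1_{vv|S_1}$, $p'=1-\sigma^2_{v'v'|S_2}$ and $\delta=1-\rho^2pp'\in[3/4,1]$. Conditioning on $S_1$ changes the cross covariances to $\rho\,\sigma^1_{xv|S_1}\Sigma^2_{v'y}$. It subtracts $\rho^2p\,\Sigma^2_{\cdot v'}\Sigma^2_{v'\cdot}$ from the second block. Conditioning next on $S_2$ and applying the Sherman–Morrison formula gives
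$$\sigma_{xy|S}=\frac{\rho}{\delta}\,\sigma^1_{xv|S_1}\sigma^2_{v'y|S_2}\qquad(x\text{ in part 1},\ y\text{ in part 2}),\tag{3}$$
$$\sigma_{xy|S}=\sigma^1_{xy|S_1}-\frac{\rho^2p'}{\delta}\,\sigma^1_{xv|S_1}\sigma^1_{yv|S_1}\qquad(x,y\text{ in part 1}).\tag{4}$$
The mirror image of (4) holds in part 2.

We have $p'>0$ exactly when $\Sigma^2_{v's}\ne0$ for some $s\in S_2$, and then $p'\ge\lambda^2$. If the last term of (4) is nonzero, its absolute value lies in $[\lambda^6/4,\lambda/3]$. The two terms therefore never cancel. This proves the first two claims.

For the third, take an active walk of at most $r$ edges from $x$ to $y$. If it stays in one part, the first term of (4) or of its mirror image is nonzero. Otherwise it uses the new edge, and there are three cases.

- *The endpoints lie in different parts.* The segment before the first crossing and the segment after the last crossing are active in their parts. Here $v,v'\notin S$, because each is an endpoint or the tail of an edge of the walk. So (3) is nonzero.
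- *Both lie in part 1.* The same two segments give $\sigma^1_{xv|S_1}\sigma^1_{yv|S_1}\neq0$. After the first crossing, the walk follows a possibly empty directed path from $v'$ to a collider $s\in S_2$. This path is active given $\emptyset$, so $p'>0$ and (4) is nonzero.
- *Both lie in part 2.* Delete everything from the first crossing through the last. Since $v'$ is a source of part 2, the remaining walk is active there. ∎

*Proof of Proposition 5.* Give each UC the correlations $\Sigma_{A_1A_2}=0$ and $\Sigma_{A_iC}=1/2$. Give the chain $\Sigma_{WX}=\Sigma_{XY}=1/2$ and $\Sigma_{WY}=1/4$. These models are faithful and have margin $1/4$, for either direction of the chain.

Link the pairs $(C,A)$, $(C',A')$, $(B,W)$ and $(Y,B')$ in this order. Use $\rho_i=\lambda_i/2$, where $\lambda_1=\lambda$ and $\lambda_{i+1}=\lambda_i^6/4$. The middle path is directed towards a closed gadget, so each new edge points to a source. Four applications of Lemma 13 prove the claims. ∎

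### A.2 The long-range gadget (Proposition 6)

**Unmasked d-separations need a key.** Let $S$ d-separate $x$ from a later node $y$. They are nonadjacent, so $x$ is $A$, some $P_i$ or some $Q_i$, and $y\notin\mathbf T\cup\{Q_1\}$.

- *Suppose $y\in\mathbf U$.* Then $x=A$, and $P_1$ is a common child. All nodes after $P_1$ descend from it. So $S\subseteq\mathbf U$, and the statement is masked.
- *Suppose $y$ is some $P_j$ or lies in $\mathbf K$.* Then $Q_1$ is a common child, so $S\cap\mathbf F=\emptyset$. The directed path from $x$ to $y$ through the $P_i$ has a first node $s\in S$. For $u\in\mathbf U$, the path $x\to\cdots\to s\leftarrow u\to y$ is active unless $u\in S$. Hence $\mathbf U\subseteq S$.
- *Suppose $y$ is some $Q_j$ or lies in $\mathbf F^+$.* The nodes of $\mathbf T$ are common children, so $S\cap\mathbf T=\emptyset$. The preceding argument, applied to the directed path through the $Q_i$, gives $\mathbf K\subseteq S$.

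**Masked statements have no short active walk.** An active walk from the source $A$ begins with a directed path that ends at a collider or at the other endpoint. For a masked statement, this node lies in $\mathbf Z$. Every directed path from $A$ to $\mathbf Z$ has at least $r+1$ edges. So a model with the stated independences is $r$-faithful.

**Choice of weights.** Use unit noise variances, and standardize the variables at the end. Let $\mathcal G_0$ be the subgraph on the nodes before $\mathbf F^+$. The parents in $\mathcal G_0$ of each $f\in\mathbf F^+$ are $\mathbf N=\mathbf U\cup\mathbf K\cup\{Q_r\}$. Let $\mu=\operatorname{Cov}(\mathbf N,A)$.

Give the edges from $\mathbf N$ to $f$ the weight vector
$$\beta_f=\|\mu\|^2\xi_f-(\mu\cdot\xi_f)\mu,$$
where $\xi_f$ and all other edge weights are free parameters. For $\mu\ne0$, the vector $\beta_f$ ranges over $\mu^\perp$. By induction along $\mathbf F^+$, we have $\operatorname{Cov}(A,f)=0$. Also $\operatorname{Cov}(A,\mathbf U)=0$. So $A$ is independent of $\mathbf Z$, and all masked statements hold.

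Each partial covariance is a rational function of the free parameters. It suffices to show that $\sigma_{xy|S}\not\equiv0$ for each d-connected, unmasked statement. A generic parameter then makes all of them nonzero.

**A linear independence claim.** For a set $S_0$ and a node $v\notin S_0$ of $\mathcal G_0$, put $\nu_v=(\sigma_{vs|S_0})_{s\in\mathbf N}$. We claim that if $\nu_v\not\equiv0$, then $\nu_v$ and $\mu$ are generically linearly independent, unless $v=A$ and $S_0\subseteq\mathbf U$. One parameter value with linear independence suffices.

Let $\alpha,\gamma$ be the weights of $A\to P_1$ and $A\to Q_1$. Then $\mu=\alpha\mu'+\gamma\mu''$, where $\mu',\mu''$ are the total effects of $P_1,Q_1$ on $\mathbf N$. These two vectors are generically independent: $\mu''$ has support $\{Q_r\}$, while $\mu'$ is nonzero on $\mathbf K$.

First let $v\ne A$. In $\mathcal G_0-A$, both $P_1$ and $Q_1$ have all their predecessors as parents. Marginalizing or conditioning on $A$ therefore leaves a distribution Markov to $\mathcal G_0-A$. Since $\nu_v\not\equiv0$, the node $v$ lies in $\mathbf N$ or is d-connected to it in $\mathcal G_0-A$ given $S_0\setminus\{A\}$.

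Hence $\nu_v\neq0$ at $\alpha=\gamma=0$, for generic other weights. It is not parallel to both $\mu'$ and $\mu''$. Moving the appropriate one of $\alpha,\gamma$ slightly away from zero makes $\nu_v$ and $\mu$ independent.

Now let $v=A$ and $S_0\not\subseteq\mathbf U$. In each case, the unspecified weights are generic.

- If $S_0$ meets $\mathbf K\cup\{Q_r\}$, the nonzero vector $\nu_A$ vanishes in a coordinate where $\mu$ does not.
- Otherwise, if $S_0$ contains some $Q_i$, set $\alpha=0$. Then $\mu$ has support $\{Q_r\}$. The paths $A\to Q_1\leftarrow\mathbf K$ make $\nu_A$ nonzero on $\mathbf K$.
- Otherwise, $S_0\setminus\mathbf U$ is a nonempty set of nodes $P_i$. Set all weights out of $\mathbf U$ to zero. Then $\nu_A$ has support $\{Q_r\}$, while $\mu$ is nonzero on $\mathbf K$.

This proves the claim.

**No other independences.** Fix a d-connected, unmasked statement with $x$ before $y$. If $y\in\mathbf T$, or if $x,y\in\mathbf F^+$, make $x\to y$ the only edge of nonzero weight. Otherwise, if some $s\in\mathbf T$ lies in $S$, keep only $x\to s\leftarrow y$. Either choice gives dependence.

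We may thus assume that $x\in\mathcal G_0$ and that $\mathbf T$ is disjoint from $S\cup\{x,y\}$. Active walks then avoid $\mathbf T$. Put $S_0=S\setminus\mathbf F^+$. If $y\in\mathcal G_0$ and the pair is d-connected in $\mathcal G_0$ given $S_0$, take generic weights on $\mathcal G_0$ and zero weights elsewhere.

In the remaining cases, an active walk visits $\mathbf F^+$. Its segment before the first visit shows that $\nu_x\not\equiv0$. If $y\in\mathbf F^+$, put $f=y$. Otherwise the walk has a collider $f\in S\cap\mathbf F^+$, and its final segment shows that $\nu_y\not\equiv0$.

The exception in the claim cannot occur. If $x=A$ and $S_0\subseteq\mathbf U$, then $A$ is d-connected in $\mathcal G_0$ to every other node outside $\mathbf U$. So $y\in\mathbf Z$, and the statement would be masked.

Take generic weights on $\mathcal G_0$. By the claim, some $\beta_f\in\mu^\perp$ has $\beta_f\cdot\nu_x\ne0$, and also $\beta_f\cdot\nu_y\neq0$ if $y\ne f$. Set all other weights into $\mathbf F^+$ to zero. Then
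$$\sigma_{xy|S}=\beta_f\cdot\nu_x\quad\text{if }y=f,\qquad \sigma_{xy|S}=-\frac{(\beta_f\cdot\nu_x)(\beta_f\cdot\nu_y)}{\sigma_{ff|S_0}}\quad\text{otherwise}.$$
Both are nonzero. ∎

### A.3 The independent set gadget (Proposition 9)

We identify subsets of $\{0,\dots,m\}$ with their indicator vectors. Until the last step, $t$ is a formal variable and $O(t^j)$ means divisibility by $t^j$.

**Two identities.** Let $\Delta(a)=\tau-w\cdot a$. If $0\in a$, then $\Delta(a)=h-|a|$ has absolute value at most $m$. Otherwise $\Delta(a)=\tau-|a|\in[\tau-m,\tau]$. Call $a$ *balanced* if $\Delta(a)=0$, that is, if $0\in a$ and $|a|=h$.

We have $\kappa=(m+1)^2\tau$. Since $\tau\ge8m$ and $h\ge2$, we also have $(\tau-m)^2>\tau^2/2\ge\kappa$. In particular, no entry of $M$ is zero. Direct expansion gives
$$c-Ma=\kappa(\mathbf 1-a)-\Delta(a)w,\tag{5}$$
$$a^\top Mb-c\cdot a-c\cdot b=\kappa(h-|a\cup b|)-\Delta(a)\Delta(b).\tag{6}$$

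Entry $j$ of (5) vanishes exactly when $a$ is balanced and $j\in a$. This is clear for $j\in a$. For $j\notin a$, the entry is positive if $j\ge1$ and negative if $j=0$.

Suppose $a\cup b\ne\emptyset$. Then (6) vanishes only if one set is balanced and contains the other. Indeed, if $0\in a\cup b$, then $|\Delta(a)\Delta(b)|\le m\tau<\kappa$, so both terms must vanish. If $0\notin a\cup b$, then (6) equals $-\kappa|a\cup b|+\tau(|a|+|b|)-|a||b|<0$.

**Residuals.** Let $u(a)=(1+kt)\Lambda_{aa}^{-1}\mathbf 1$, extended by zeros, so that $u(a)=a+O(t)$. Let $g(a)=c-Mu(a)$. The residual $\tilde A=A-\eta\,u(a)\cdot L$ satisfies
$$\operatorname{Cov}(\tilde A,L_a)=0,\qquad\operatorname{Cov}(\tilde A,R)=\eta^2g(a),\qquad\operatorname{Cov}(\tilde A,B)=-\eta^3c\cdot u(a).\tag{7}$$

For balanced $a$, let $d$ be the degree vector of the subgraph induced by $a$, extended by zeros. Then $d_0=0$, and $e:=w\cdot d=\sum_jd_j\le m^2$. Put $\tilde d=\Lambda_{aa}^{-1}d_a$, again extended by zeros, so that $\tilde d=d+O(t)$. From $\Lambda_{aa}\mathbf 1=(1+kt)\mathbf 1+t^2d_a$ and $\kappa h=\tau^2$, we obtain
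$$u(a)=a-t^2\tilde d,\qquad g(a)=\kappa(\mathbf 1-a)+t^2M\tilde d,\qquad c\cdot a=0.\tag{8}$$
Note that $e=0$ exactly when $a=a^*$.

**The Markov property.** The closed DAG requires only $A\perp B$. In the open case, (7) and (8) give $A\perp(R_{a^*},B)\mid L_{a^*}$. The matrix (2) is invariant under exchanging $(A,L)$ with $(B,R)$, so also $B\perp(L_{a^*},A)\mid R_{a^*}$. Both statements are d-separations of the open DAG. Together they make each node independent of its predecessors given its parents.

**No other independences.** We show that every partial covariance with $x,y\notin S$ has a nonzero coefficient of degree at most $19$, except for $\sigma_{AB|\emptyset}$ and the d-separations. Write $\Sigma=I+E$, so that
$$\sigma_{xy|S}=\Sigma_{xy}-\sum_{i\ge0}(-1)^iE_{xS}E_{SS}^iE_{Sy}.\tag{9}$$
Every entry of $E$ is $O(t)$. Entries between different blocks among $A,L,R,B$ are $O(\eta)$. Hence conditional variances have constant term $1$, and
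$$\sigma_{L_iL_j|S}=t+O(t^2)\ \ (i\ne j),\qquad \sigma_{AL_j|S}=\eta+O(\eta t),\qquad\sigma_{L_iR_j|S}=\eta M_{ij}+O(\eta t).$$
Up to symmetry, two kinds of pair remain. Write $S\cap L=L_a$ and $S\cap R=R_b$.

*The pair $(A,R_j)$.* In the regression of $R_j$ on $S$, each $R_i$ with $i\in b$ has coefficient $t+O(t^2)$. Whether or not $B\in S$, (7) gives
$$\sigma_{AR_j|S}=\eta^2\Big[g(a)_j-\sum_{i\in b}g(a)_i\big(t+O(t^2)\big)\Big]+O(\eta^3).$$
By (5), the bracket has a nonzero constant term unless $a$ is balanced and $j\in a$. In that case we apply (8).

- If $b\not\subseteq a$, the bracket is $-\kappa|b\setminus a|\,t+O(t^2)$.
- If $b\subseteq a$ and $e>0$, it is $(\kappa d_j-w_je)t^2+O(t^3)$. The coefficient is nonzero for $j=0$ because $d_0=0$, and for $j\ge1$ because $0<e<\kappa$.
- If $b\subseteq a$ and $e=0$, the statement is a d-separation.

*The pair $(A,B)$, with $S\neq\emptyset$.* Let $\tilde B=B-\eta\,u(b)\cdot R$. Both residuals have covariance $O(\eta^2)$ with $S$. Therefore
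$$\sigma_{AB|S}=\operatorname{Cov}(\tilde A,\tilde B)+O(\eta^4)=\eta^3\psi+O(\eta^4),\qquad\psi=-c\cdot u(a)-u(b)\cdot g(a).$$
The constant term of $\psi$ is (6). If it vanishes, we may assume by symmetry that $a$ is balanced and $b\subseteq a$. Then (8) gives $\psi=t^2\,\tilde d\cdot g(b)$.

- If $e>0$ and $b\ne a$, the coefficient of $t^2$ is $\kappa\,d\cdot(\mathbf 1-b)-e\Delta(b)$. It is nonzero because $0<e\Delta(b)\le m^2\tau<\kappa$.
- If $e>0$ and $b=a$, then $\psi=t^4\,\tilde d^\top M\tilde d$. Its leading coefficient is $\kappa\|d\|^2-e^2\ge(\kappa-m)\|d\|^2>0$, by Cauchy–Schwarz.
- If $e=0$, the statement is a d-separation.

The nonzero coefficients found have degree at most $12$ for the first pair and $19$ for the second. The error terms start in degrees $15$ and $20$, so they do not interfere.

**The margin.** Let $\omega=(m+1)^{O(1)}$ be the sum of the absolute values of all coefficients of all entries of $E$. By (9), the coefficient of $t^j$ in any partial covariance is an integer of absolute value at most $(2\omega)^j$.

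Take $t=(2\omega)^{-22}$. Then $\|E\|\le\omega t<1$, so $\Sigma$ is positive definite and (9) converges. If the leading term has degree $j\le19$, the later terms sum in absolute value to at most $2(2\omega t)^{j+1}\le t^j/2$. The model therefore has margin $t^{19}/2$.

The closed gadget is faithful. The only unfaithful statement in the open gadget is $A\perp B\mid\emptyset$. Its active walks are directed paths from $A$ to $B$, and these have at least three edges. So both gadgets are $2$-faithful. ∎

### A.4 Non-identifiability (Proposition 12)

**The two models.** Take the open gadget of Prop. 9 for the path $1-2-3$ and $k=2$. Link a UC to $A$, and link $B$ to the chain $W\to X\to Y$, as in Appendix A.1. This first model is $2$-faithful, so it satisfies the conditions for SD. Meek's first rule orients a shortest directed path from the UC to $Y$. Hence $\Theta^*=\{1/2\}$.

For the second model, keep the distribution and replace the gadget's DAG by the closed one, with an order beginning $A,B,L_2$. The Markov property holds because $A\perp B$. Every edge has nonzero weight, because no independence in the gadget involves $L_2$.

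Any initial segment of $B\to W\to X\to Y$ can now be reversed without changing the MEC. So $\Theta^*=\{0,1/2\}$. Since $X$ is a source in an equivalent DAG, $H^*=\emptyset$. The edges and unshielded triples at $W,X,Y$ are the same in both DAGs, so the first condition for LDECC holds.

**No ECC succeeds.** Call a node *quiet* if, given any $S$, the nodes that depend on it are pairwise dependent. Since
$$\sigma_{xy|S\cup\{X\}}=\sigma_{xy|S}-\sigma_{xX|S}\,\sigma_{yX|S}/\sigma_{XX|S},$$
we have $H=\emptyset$ if $X$ is quiet.

By Appendix A.3, every gadget independence without $B$ as an endpoint has the form $A\perp R_j\mid S$ with $\sigma_{AB|S}=0$. So $B$ is quiet in the gadget.

It remains quiet after the UC is linked. Let $S_g$ be the gadget's part of $S$, and apply (3) and (4).

- Suppose $\sigma_{AB|S_g}=0$ in the gadget. Linking then makes no new node dependent on $B$, and it destroys no dependence.
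- Otherwise, $S_g$ is nonempty and avoids $A$ and $B$, so it contains a node correlated with $A$. All gadget nodes outside $S\cup\{B\}$ are pairwise dependent. Any UC node that depends on $B$ depends on $C$ within the UC. Such nodes depend on each other by (4), and on every gadget node outside $S$ by (3).

Finally, link the chain. If a node outside it depends on $X$, then by (3) it depends on $B$ and $W,X\notin S$. Such nodes depend on each other because $B$ is quiet. They also depend on every chain node outside $S$. Chain nodes outside $S$ are pairwise dependent whenever $X\notin S$. So $X$ is quiet, and the second model satisfies all the conditions for LDECC. ∎
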